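# Near-optimal measurement matrices for arbitrary dictionaries in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be any real dictionary spanning $\mathbb R^d$. We show that choosing the best measurement matrix for $\ell^1$-analysis recovery is a convex problem, up to one logarithmic factor in the number of rows. The quality of a matrix is measured by the radius, in an arbitrary seminorm, of the intersection of its null space with the ball $\|D^*z\|_1\le1$. A convex program followed by random rounding produces $O(\delta^{-2}m\log(e+d/m))$ rows whose radius is within a factor $(1+\delta)/(1-\delta)$ of the best possible with $m$ rows. If the seminorm is given by a finite list of functionals, this is a semidefinite program of polynomial size.

As a consequence, we determine for every dictionary the number of measurements required by the dictionary null space property, up to a logarithm and a fixed slack in the null space constant. For a translation invariant dictionary with $R$ filters, we show that random Fourier samples match any linear measurements in every translation invariant seminorm, at the cost of a factor $R$ and logarithms in their number. Finally, we construct tight frames for which $O(1)$ measurements suffice when the support is known, while order $d^{1/3}$ are necessary when it is not.

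**Keywords:** Compressed sensing; Redundant dictionary; Null space property; Gelfand width; Variable density sampling

## 1. Introduction

In compressed sensing with a dictionary, a signal $z_0\in\mathbb R^d$ is observed through $y=Az_0$, where $A$ has few rows. The prior information is that $D^*z_0$ is nearly sparse for a given $d\times n$ matrix $D$. The standard reconstruction is

$$\widetilde z=\arg\min\|D^*z\|_1\quad\text{subject to } Az=y. \tag{1.1}$$

Aldroubi, Chen and Powell [1] introduced the null space property of order $s$ relative to $D$ (D-NSP). In the $\ell^1$ case it reads

$$\forall h\in\ker A\setminus\{0\},\ \forall |T|\le s,\qquad \|D_T^*h\|_1<\|D^*_{T^c}h\|_1, \tag{1.2}$$

where $D_T^*h$ is the restriction of $D^*h$ to $T$. They proved that this condition alone makes recovery stable under noise and under perturbations of $A$ and $D$. Their theorem applies to every frame. It therefore leads to a basic question: for a given dictionary, how many rows does (1.2) require, and how should they be chosen?

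For an orthonormal basis, the width estimates of Kashin [2] and Garnaev and Gluskin [3] show that stable recovery takes order $s\log(ed/s)$ rows, and that Gaussian rows are optimal; see [4]. For a Parseval frame, order $s\log(en/s)$ Gaussian rows suffice [5]. This says nothing once $s\ge d$, which is common for very redundant frames. Finer bounds for Gaussian matrices appear in [6,7]. Nam et al. [8] related uniqueness to the dimension of the subspace of signals with a given support. Giryes, Plan and Vershynin [9] showed that this dimension does not govern stable recovery.

There is also much work on other measurements. Fourier sampling has been analyzed under incoherence and localization assumptions [10,11], and matrices have been adapted to a dictionary by reducing coherence [12]. We know of no result that compares a construction, for an arbitrary dictionary, with the best matrix for that dictionary.

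We work throughout with real signals and the $\ell^1$ norm. The case $\ell^q$ with $q<1$ in [1] is not treated.

### 1.1. Overview and main results

Our principal result, Theorem 3.1, can be put informally as follows.

*For every dictionary and every error seminorm, the search for the best $m$ measurements has a convex relaxation. Rounding it loses only a logarithmic factor in $m$ and an arbitrarily small fixed fraction in the error.*

Convexity makes duality and averaging available. Duality gives a formula for the number of rows needed by D-NSP (Corollary 3.2). Averaging over symmetries shows that two familiar ensembles are nearly optimal among all matrices (Theorem 3.3). Gaussian matrices are nearly optimal when the symmetries act irreducibly. Variable density Fourier samples are nearly optimal for translation invariant dictionaries with few filters. No incoherence assumption is needed.

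We then ask what it costs not to know the support. For frames with a localized dual, an explicit ensemble pays only a logarithm, with a controlled loss in the null space constant (Theorem 3.4). For general tight frames the cost can be a power of the dimension (Theorem 3.5).

The closest earlier result is the relaxation of approximate rank by a factorization norm, due to Lee and Shraibman [13]; see also [14]. It corresponds to $D=I$, and the proof of Corollary 3.2 follows the same pattern. Its error is additive, so matching an optimal error that is a small fraction $\rho$ of the trivial one inflates the rank by $\rho^{-2}$. Theorem 3.1 avoids this loss by optimizing over a linear map $L$ together with a Gaussian covariance. It then uses $(I-L)\ker A_0$ as the null space, where $A_0$ is the Gaussian matrix.

Section 2 fixes notation, Section 3 states the results, and Section 4 proves them.

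## 2. Background

### 2.1. The null space radius

Assume that the columns $d_1,\dots,d_n$ of $D$ span $\mathbb R^d$, so that $\|z\|_D=\|D^*z\|_1$ is a norm. For a seminorm $N$ on $\mathbb R^d$, put

$$e(A,N)=\sup\{N(h):Ah=0,\ \|h\|_D\le1\}.$$

Let $e_m(N)$ be the infimum of $e(A,N)$ over matrices with at most $m$ rows. This is a Gelfand width. On the ball $\|z\|_D\le1$, every decoder has worst-case error at least $e(A,N)$, because it cannot distinguish $h\in\ker A$ from $-h$. The decoder (1.1) has error at most $2e(A,N)$ there.

The null space property corresponds to

$$N_s(z)=\max_{|T|\le s}\|D_T^*z\|_1.$$

Indeed, (1.2) says that $\rho=e(A,N_s)<1/2$, and the null space constant of [1] is then $\rho/(1-\rho)$.

Write $\sigma_s(x)_1$ for the $\ell^1$ distance from $x$ to the $s$-sparse vectors. Minimality in (1.1) gives $\|h\|_D\le2N_s(h)+2\sigma_s(D^*z_0)_1$ for $h=\widetilde z-z_0$. Thus D-NSP implies, for every $N$,

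$$N(\widetilde z-z_0)\le\frac{2e(A,N)}{1-2\rho}\,\sigma_s(D^*z_0)_1. \tag{2.1}$$

Conversely, suppose that some decoder $\Delta$ satisfies $\|\Delta(Az)-z\|_D\le C_0\sigma_s(D^*z)_1$ for all $z$, where $C_0\ge1$. Then $\Delta(0)=0$, and taking $z\in\ker A$ gives

$$e(A,N_s)\le1-1/C_0. \tag{2.2}$$

### 2.2. Three classical estimates

The letters $C,c$ denote positive absolute constants.

**Gordon's inequality** [15], [16, Theorem 9.21]. Let $S$ be a subset of a Euclidean unit sphere, $g$ a standard Gaussian vector, and $A$ a standard Gaussian matrix with $M$ rows. With probability at least $1-e^{-t^2/2}$,

$$\inf_{z\in S}\|Az\|_2\ge\frac{M}{\sqrt{M+1}}-\mathbb E\sup_{z\in S}\langle g,z\rangle-t. \tag{2.3}$$

**The little Grothendieck inequality** [17]. If $\Gamma,\Sigma\succeq0$ and $\Gamma_{jj}\le1$ for all $j$, then

$$\operatorname{tr}(\Gamma\Sigma)\le\frac\pi2\max_{\|f\|_\infty\le1}f^*\Sigma f. \tag{2.4}$$

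**Vapnik–Chervonenkis bounds** [18], [19, Section 8.3]. Consider a class of subsets of a finite probability space, with VC dimension at most $4$. For $0<\varepsilon<1$, it has an $\varepsilon$-net of size at most $C\varepsilon^{-4}$ for the measure of the symmetric difference. For $J$ independent samples, the expected largest difference between empirical and true measures over the class is at most $C/\sqrt J$.

## 3. Main theorems

For an $n\times n$ matrix $\Gamma\succeq0$, write $|z|_\Gamma=(z^*D\Gamma D^*z)^{1/2}$. Let $\mathcal P_m$ be the set of triples $P=(\Gamma,L,w)$ such that:

- $\Gamma\succeq0$ and $\Gamma_{jj}\le m$ for all $j$;
- $w\in\mathbb R^n$ is a probability vector;
- $L$ is a $d\times d$ matrix satisfying

$$\begin{pmatrix}D\Gamma D^*&L^*D\\ D^*L&\operatorname{diag}(w)\end{pmatrix}\succeq0. \tag{3.1}$$

With the convention $0/0=0$, condition (3.1) is equivalent to the second inequality in

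$$\|Lz\|_D^2\le\sum_j\frac{\langle d_j,Lz\rangle^2}{w_j}\le|z|_\Gamma^2\qquad(z\in\mathbb R^d). \tag{3.2}$$

The first inequality is Cauchy–Schwarz. In particular, $\mathcal P_m$ is compact and convex. Define

$$r(P,N)=\sup_{z\ne0}\frac{N(z-Lz)}{\|z\|_D+|z|_\Gamma},\qquad r_m(N)=\min_{P\in\mathcal P_m}r(P,N).$$

Lemma 4.1 provides an element of $\mathcal P_d$ of the form $(\Gamma_0,I,w^0)$. We fix one.

To *round* $P\in\mathcal P_m$ to $M$ rows, draw a matrix $A_0$ with $M$ independent rows $(Dg)^*$, where

$$g\sim\mathcal N\big(0,\Gamma+(m/d)\Gamma_0\big).$$

Then choose $A$ of full row rank with

$$\ker A=(I-L)\ker A_0. \tag{3.3}$$

**Theorem 3.1.** *Let $D$ span $\mathbb R^d$, let $1\le m\le d$ and $0<\delta<1$, and suppose that*

$$M\ge256\,\delta^{-2}m\log(e+d/m). \tag{3.4}$$

*(i) For every seminorm $N$, the function $P\mapsto r(P,N)^2$ is convex on $\mathcal P_m$.*

*(ii) For every matrix $B$ with at most $m$ rows, there is $P\in\mathcal P_m$ such that $r(P,N)\le e(B,N)$ for all $N$.*

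*(iii) For every $P\in\mathcal P_m$, with probability at least $1-e^{-M/32}$, the rounded matrix $A$ has at most $M$ rows and satisfies $e(A,N)\le\frac{1+\delta}{1-\delta}r(P,N)$ for all $N$.*

*Consequently,*

$$\frac{1-\delta}{1+\delta}\,e_M(N)\le r_m(N)\le e_m(N). \tag{3.5}$$

Suppose that $N(z)=\max_{f\in F}|\langle f,z\rangle|$ for a finite set $F$. Since $\|z\|_D+|z|_\Gamma$ is the support function of $D([-1,1]^n+\Gamma^{1/2}B_2^n)$, the number $r_m(N)^2$ is the value of the following semidefinite program. Minimize $\tau$ over $P\in\mathcal P_m$ and $b_f,u_f\in\mathbb R^n$, subject to

$$f-L^*f=D(b_f+u_f),\qquad \|b_f\|_\infty^2\le\tau,\qquad\begin{pmatrix}\Gamma&u_f\\u_f^*&\tau\end{pmatrix}\succeq0\qquad(f\in F). \tag{3.6}$$

Its size is polynomial in $n$ and $|F|$.

For the null space property, $L$ can be eliminated and the answer expressed in terms of signals. For $0<\rho<1$, let $m(D,s,\rho)$ be the least number of rows of a matrix with $e(A,N_s)\le\rho$. Define

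$$\kappa(D,s,\rho)=\sup\sum_l\big(N_s(z_l)-\rho\|z_l\|_D\big)_+^2, \tag{3.7}$$

where the supremum is over finite families $(z_l)$ satisfying

$$\Big\|\sum_l\alpha_lz_l\Big\|_D\le\|\alpha\|_2\quad\text{for all }\alpha. \tag{3.8}$$

**Corollary 3.2.** *Let $D$ span $\mathbb R^d$ and let $0<\rho<\rho+\delta<1$. Put $\kappa=\kappa(D,s,\rho)$ and $k=\max\{\kappa,1\}$. Then*

$$m(D,s,\rho)\ge\frac{\kappa}{2\pi},\qquad m(D,s,\rho+\delta)\le\big\lceil256\,\delta^{-2}k\log(e+d/k)\big\rceil.$$

When $\rho+\delta<1/2$, the matrix giving the upper bound satisfies D-NSP, so the perturbation theorem of [1] applies to it. By (2.2), the lower bound also constrains arbitrary decoders.

A *symmetry* of $D$ is an orthogonal map that permutes its columns up to sign. We call $D$ *translation invariant with $R$ filters* if $\mathbb R^d=\mathbb R^G$ for a finite abelian group $G$, and the $n=Rd$ columns are all translates of $R$ vectors. Undecimated wavelet frames and other convolutional frames have this form.

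**Theorem 3.3.** *Let $D$ span $\mathbb R^d$, let $B$ be any matrix with $1\le m\le d$ rows, and let $0<\delta<1$.*

*(i) Suppose that a group of symmetries of $D$ acts irreducibly on $\mathbb R^d$. Let $A$ be a standard Gaussian matrix with $M$ rows, where $M$ satisfies (3.4). With probability at least $1-e^{-M/32}$,*

$$e(A,N)\le\frac{1+\delta}{1-\delta}\,e(B,N) \tag{3.9}$$

*for every seminorm $N$ invariant under that group.*

*(ii) Suppose that $D$ is translation invariant with $R$ filters. There is a probability distribution on the characters of $G$, depending only on $B$ and $D$, with the following property. Let $A$ record the Fourier coefficients at*

$$M\ge C\delta^{-2}Rm\log^3(2n/\delta)$$

*independent frequencies from this distribution. With probability at least $1-1/M$, inequality (3.9) holds for every translation invariant seminorm $N$.*

Part (ii) covers all the norms $N_s$ and all $\ell^p$ norms at once. If $B$ satisfies D-NSP with a fixed margin, the Fourier samples therefore inherit that property and the corresponding estimates (2.1).

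We next compare with an observer who knows the support. Call $T$ *$(k,\varepsilon)$-simple* if some matrix with at most $k$ rows, which may depend on $T$, satisfies $\|D_T^*h\|_1\le\varepsilon\|h\|_D$ on its null space.

**Theorem 3.4.** *Suppose that $z=\sum_j\langle d_j,z\rangle\omega_j$ for all $z$, where $\|\omega_j\|_D\le\lambda$ for all $j$. Define*

$$\Lambda_{ij}=\tfrac12\big(\|\omega_i+\omega_j\|_D-\|\omega_i-\omega_j\|_D\big).$$

*Then $\Lambda\succeq0$. Let $A$ have $M$ independent rows $(Dg)^*$, with $g\sim\mathcal N(0,\Lambda+(\lambda/d)\Gamma_0)$. Let $k\ge1$ be an integer, let $0<\varepsilon<1/\lambda$, and suppose that*

$$M\ge C\varepsilon^{-3}k\log(e+d/k).$$

*With probability at least $1-e^{-M/32}$,*

$$\|D_T^*h\|_1\le3\lambda\varepsilon\|h\|_D$$

*for all $h\in\ker A$ and all $(k,\varepsilon)$-simple sets $T$.*

The row distribution does not depend on $k$, $\varepsilon$ or the sparsity. The next result shows that the localization assumption cannot be dropped.

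**Theorem 3.5.** *For every prime $p$ there is a Parseval frame $D$ with $n=(p+1)(p^2+1)<2d$ for which the following hold, with $s=2p+2$ and any $\varepsilon,\rho\in(0,1)$.*

*(i) Every set of size at most $s$ is $(C\varepsilon^{-4},\varepsilon)$-simple.*

*(ii) The set $\{D^*z:\|z\|_D=1\}$ can be covered by $(2n)^{C/\varepsilon^2}$ balls of radius $\varepsilon$ in the norm $\max_{|T|\le s}\|x_T\|_1$.*

*(iii) Nevertheless, $m(D,s,\rho)\ge(1-\rho)^2s/21$.*

Thus neither the cost of a known support nor metric entropy can replace $\kappa$ in Corollary 3.2.

**Remark 3.6.**

(i) The logarithm in (3.4) is necessary. For $D=I$ and $N=\|\cdot\|_2$, the choice $\Gamma=mI$, $L=0$ gives $r_m(N)\le m^{-1/2}$. By [3], $e_M(N)\ge c\min\{1,\sqrt{\log(ed/M)/M}\}$ for $M<d$.

(ii) The factor $R$ in Theorem 3.3 is necessary, up to logarithms. Let $G$ be a power of $\mathbb Z_2$, use all $R=d$ characters as filters, and put $N(z)=d\|\widehat z\|_\infty$. Here $\|z\|_D=d\|\widehat z\|_1$. Omitting any frequency gives $e(A,N)=1$, whereas $O(\log d)$ general measurements give $e(B,N)\le1/4$ by [3].

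(iii) If $D=I$, then $e(A,|\langle f,\cdot\rangle|)$ is the $\ell^\infty$ distance from $f$ to the row space of $A$. Taking $F$ to be the rows of a matrix, (3.6) yields an approximation of rank $O(\delta^{-2}m\log(e+d/m))$. Its entrywise error is within $(1+\delta)/(1-\delta)$ of the best for rank $m$. The best earlier polynomial time guarantee known to us at comparable rank loses a factor of order $\sqrt m$ [20].

(iv) For $N_s$, the list $F$ can be exponentially long. We do not claim that $\kappa$ can be computed in polynomial time for general $D$.

## 4. Proofs of the main theorems

We need two lemmas. The first adapts the determinant maximization argument of Lewis [21] to a quotient space.

**Lemma 4.1.** *For every matrix $B$ with at most $m$ rows, there is $(\Gamma,L,w)\in\mathcal P_m$ with $BL=B$. In particular, $\mathcal P_d$ contains a triple with $L=I$.*

**Proof.** If $B=0$, take $\Gamma=0$ and $L=0$. Otherwise, delete dependent rows, so that $B$ has full row rank $k\le m$. Choose a $d\times k$ matrix $U$ maximizing $|\det(BU)|$ subject to

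$$\sum_j\|U^*d_j\|_2\le k.$$

The left side is a norm in $U$, so a maximizer exists and $BU$ is invertible. Put $\Phi=(BU)^{-1}B$.

First order optimality gives $\operatorname{tr}(\Phi V)\le\operatorname{tr}(\Phi U)=k$ for every feasible $V$. Hence $\operatorname{tr}(\Phi V)\le\sum_j\|V^*d_j\|_2$ for all $V$. By the Hahn–Banach theorem,

$$\Phi=\sum_ja_jd_j^*\quad\text{with }a_j\in\mathbb R^k,\ \|a_j\|_2\le1.$$

Equality must hold throughout

$$k=\sum_j\langle a_j,U^*d_j\rangle\le\sum_j\|U^*d_j\|_2\le k.$$

Thus $w_j=\|U^*d_j\|_2/k$ defines a probability vector, and $U^*d_j=kw_ja_j$. It follows that

$$I_k=\Phi U=k\sum_jw_ja_ja_j^*.$$

Set $L=U\Phi$ and $\Gamma_{ij}=k\langle a_i,a_j\rangle$. Then $BL=B$, $\Gamma_{jj}\le k$, and

$$\sum_j\frac{\langle d_j,Lz\rangle^2}{w_j}=k^2\sum_jw_j\langle a_j,\Phi z\rangle^2=k\|\Phi z\|_2^2=|z|_\Gamma^2.$$

This proves (3.1). For the last assertion, take $B=I$. □

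The second lemma is a version of the Carl–Pajor estimate [22] for subspaces of $\ell^1$. The term $\Gamma_0$ removes the dependence on $n$.

**Lemma 4.2.** *Let $k\ge1$ and $0<\delta<1$, and let $\Gamma\succeq0$ have diagonal entries at most $k$. Let $A_0$ have $M\ge256\delta^{-2}k\log(e+d/k)$ independent rows $(Dg)^*$, with $g\sim\mathcal N(0,\Gamma+(k/d)\Gamma_0)$. With probability at least $1-e^{-M/32}$,*

$$|z|_\Gamma\le\max\{\delta\|z\|_D,\ 4M^{-1/2}\|A_0z\|_2\}\qquad(z\in\mathbb R^d).$$

**Proof.** Put $\Gamma'=\Gamma+(k/d)\Gamma_0$. The rows of $A_0$ are standard Gaussian functionals for the Euclidean norm $|\cdot|_{\Gamma'}$. Let

$$S=\{z:|z|_{\Gamma'}=1,\ \|z\|_D\le1/\delta\}.$$

We may assume that $S$ is nonempty. If $z\in S$ and $x=D^*z$, then (3.2) for $(\Gamma_0,I,w^0)$ gives $\sum_jx_j^2/w_j^0\le d/k$. Therefore, for $\theta>0$,

$$\langle g,x\rangle\le\frac\theta\delta+\sqrt{\frac dk}\Big(\sum_jw_j^0(|g_j|-\theta)_+^2\Big)^{1/2}.$$

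Each $g_j$ has variance at most $2k$, so $\mathbb E(|g_j|-\theta)_+^2\le2ke^{-\theta^2/(4k)}$. With $\theta^2=4k\log(e+d/k)$, this is at most $2k^2/d$. Hence

$$\mathbb E\sup_{z\in S}\langle g,D^*z\rangle\le\frac\theta\delta+\sqrt{2k}\le\frac4\delta\sqrt{k\log(e+d/k)}\le\frac{\sqrt M}4.$$

Apply (2.3) with $t=\sqrt M/4$. With the stated probability, $\|A_0z\|_2\ge\sqrt M/4$ on $S$. The result follows by homogeneity and $|z|_\Gamma\le|z|_{\Gamma'}$. □

**Proof of Theorem 3.1.**

*Step 1: Convexity.* Let $P=\sum_it_iP_i$ be a convex combination, and put $r_i=r(P_i,N)$. Since $|z|_\Gamma^2=\sum_it_i|z|_{\Gamma_i}^2$, Cauchy–Schwarz gives

$$N(z-Lz)\le\sum_it_ir_i\big(\|z\|_D+|z|_{\Gamma_i}\big)\le\Big(\sum_it_ir_i^2\Big)^{1/2}\big(\|z\|_D+|z|_\Gamma\big).$$

This proves (i).

*Step 2: Every matrix gives a feasible point.* Take $P$ from Lemma 4.1. Then $z-Lz\in\ker B$ for every $z$. By (3.2),

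$$N(z-Lz)\le e(B,N)\|z-Lz\|_D\le e(B,N)\big(\|z\|_D+|z|_\Gamma\big). \tag{4.1}$$

This proves (ii).

*Step 3: Moving the Gaussian null space.* On the event of Lemma 4.2 with $k=m$, every $z\in\ker A_0$ satisfies

$$\|Lz\|_D\le|z|_\Gamma\le\delta\|z\|_D. \tag{4.2}$$

For $h=z-Lz$ we obtain $\|h\|_D\ge(1-\delta)\|z\|_D$. Thus $I-L$ is injective on $\ker A_0$, and the subspace (3.3) has codimension at most $M$. Moreover,

$$N(h)\le(1+\delta)r(P,N)\|z\|_D\le\frac{1+\delta}{1-\delta}r(P,N)\|h\|_D.$$

The event does not depend on $N$. This proves (iii), and (3.5) follows. □

**Proof of Corollary 3.2.** Put $\phi(z)=(N_s(z)-\rho\|z\|_D)_+$. Condition (3.8) is equivalent to

$$\max_{\|f\|_\infty\le1}\sum_l\langle f,D^*z_l\rangle^2\le1. \tag{4.3}$$

*Step 1: The lower bound.* Suppose that $B$ has $m$ rows and $e(B,N_s)\le\rho$. Use (4.1), (3.2) and $N_s\le\|\cdot\|_D$ to get

$$N_s(z)\le N_s(z-Lz)+\|Lz\|_D\le\rho\|z\|_D+2|z|_\Gamma.$$

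For a family satisfying (4.3), inequality (2.4) now gives

$$\sum_l\phi(z_l)^2\le4\sum_l|z_l|_\Gamma^2\le2\pi m.$$

*Step 2: The upper bound.* We use the separation argument behind Pietsch's domination theorem [23]. Let $\mathcal K$ be the convex hull of the matrices $ff^*$ with $\|f\|_\infty\le1$. Fix finitely many vectors $z_l$ and a probability vector $(t_l)$. Applying (3.7) to a multiple of the family $(\sqrt{t_l}z_l)$ gives

$$\max_{Q\in\mathcal K}\sum_lt_l\big(\kappa|z_l|_Q^2-\phi(z_l)^2\big)\ge0.$$

By the minimax theorem, one $Q\in\mathcal K$ satisfies $\phi(z_l)^2\le\kappa|z_l|_Q^2$ for every $l$. By compactness of $\mathcal K$, one $Q$ does so for every $z\in\mathbb R^d$.

Apply Lemma 4.2 to $\Gamma=\kappa Q$. The resulting matrix satisfies

$$N_s(z)\le(\rho+\delta)\|z\|_D+4M^{-1/2}\|A_0z\|_2\qquad(z\in\mathbb R^d),$$

and hence $e(A_0,N_s)\le\rho+\delta$. □

For Fourier samples we replace Lemma 4.2 by the following estimate. Bounds of this kind are familiar from [24]. The proof uses the sampling argument of Schapire et al. [25].

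**Lemma 4.3.** *Let $\varphi$ be a random vector in $\mathbb C^n$ with $\|\varphi\|_\infty\le1$, and let $\varphi_1,\dots,\varphi_M$ be independent copies, where $M\ge2$. With probability at least $1-1/M$, every $x\in\mathbb R^n$ with $\varphi_i^*x=0$ for all $i$ satisfies*

$$\mathbb E_\varphi|\varphi^*x|^2\le C\,\frac{\log(2n)\log^2M}{M}\,\|x\|_1^2.$$

**Proof.** Consider the levels $\theta=2^{-i}$, $1\le i\le\lceil\log_2M\rceil$. Put $J_\theta=\lceil16\theta^{-2}\log(4M)\rceil$. Let $V_\theta$ consist of all averages of $J_\theta$ signed coordinate vectors, so that $|V_\theta|\le(2n)^{J_\theta}$.

For $v\in V_\theta$, let $\mu_v=\mathbb P(|\varphi^*v|>\theta/2)$, and let $\widehat\mu_v$ be the corresponding empirical frequency. Chernoff's bound gives $\mathbb P(\widehat\mu_v<\mu_v/2)\le e^{-M\mu_v/8}$. By a union bound, with probability at least $1-1/M$,

$$\mu_v\le2\widehat\mu_v+\frac8M\big(J_\theta\log(2n)+2\log M\big) \tag{4.4}$$

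for all levels $\theta$ and all $v\in V_\theta$.

Let $x$ be as in the statement, with $\|x\|_1=1$. Form $v\in V_\theta$ by averaging independent vectors, each equal to $\operatorname{sign}(x_j)$ times the $j$th coordinate vector with probability $|x_j|$. For each fixed $\varphi$, Hoeffding's inequality for the real and imaginary parts gives

$$\mathbb P_v\big(|\varphi^*(v-x)|>\theta/2\big)\le4e^{-J_\theta\theta^2/16}\le1/M.$$

In particular, $\mathbb E_v\widehat\mu_v\le1/M$. Averaging (4.4) over $v$ yields

$$\mathbb P(|\varphi^*x|>\theta)\le\mathbb E_v\mu_v+\frac1M\le\frac{C\log(2n)\log M}{\theta^2M}.$$

Finally, $\mathbb E|\varphi^*x|^2\le M^{-2}+\sum_\theta4\theta^2\,\mathbb P(|\varphi^*x|>\theta)$, and there are $O(\log M)$ levels. □

**Proof of Theorem 3.3.**

*Step 1: Averaging.* Take $P$ from Theorem 3.1(ii). A symmetry $O$ satisfies $D^*O=SD^*$ for a signed permutation matrix $S$. Replacing $\Gamma$ by $S^*\Gamma S$ and $L$ by $O^{-1}LO$, and permuting $w$ accordingly, preserves $\mathcal P_m$. It also preserves $r(P,N)$ for invariant $N$.

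Average over the group, which is finite because the columns of $D$ span. By convexity, we obtain $P\in\mathcal P_m$ with $r(P,N)\le e(B,N)$ for all invariant $N$. For this $P$, the seminorm $|\cdot|_\Gamma$ is invariant and $L$ commutes with the group. Averaging $(\Gamma_0,I,w^0)$ in the same way makes $|\cdot|_{\Gamma_0}$ invariant.

*Step 2: The irreducible case.* We may assume that $M<d$. A symmetric matrix commuting with an irreducible group is scalar. Thus the rows of $A_0$ have scalar covariance, and $(I-L)^*(I-L)$ is scalar too. The latter scalar is nonzero, since $I-L$ is injective on $\ker A_0\ne\{0\}$ with positive probability.

Hence $(I-L)\ker A_0$ has the distribution of the null space of a standard Gaussian matrix. Theorem 3.1(iii) proves (i).

*Step 3: The sampling density.* In case (ii), index the columns by $(t,a)\in G\times\{1,\dots,R\}$. The averaged matrix $\Gamma$ is invariant under translations of $t$. Its Fourier expansion is therefore

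$$\Gamma_{(t,a),(t',a')}=\sum_\chi\chi(t-t')\,\Gamma_\chi(a,a'),$$

with Hermitian $R\times R$ matrices $\Gamma_\chi\succeq0$. The bound on the diagonal gives

$$K:=\sum_\chi\operatorname{tr}\Gamma_\chi\le Rm.$$

If $K=0$, then $L=0$ and any density works. Otherwise, choose $\chi$ with probability $\operatorname{tr}(\Gamma_\chi)/K$. This is the required density.

Given $\chi$, choose $v$ from an orthonormal eigenbasis of $\Gamma_\chi$, with probability proportional to its eigenvalue. The vector $\varphi(t,a)=\chi(t)v(a)$ satisfies

$$\|\varphi\|_\infty\le1,\qquad |z|_\Gamma^2=K\,\mathbb E|\varphi^*D^*z|^2.$$

By the convolution theorem, $\varphi^*D^*z$ is a multiple of $\widehat z(\chi)$.

*Step 4: The Fourier null space.* Let $Y$ be the space of real signals whose Fourier coefficients vanish at the sampled frequencies. By Lemma 4.3, with probability at least $1-1/M$, every $z\in Y$ satisfies

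$$|z|_\Gamma^2\le CRm\,\frac{\log(2n)\log^2M}{M}\,\|z\|_D^2\le\delta^2\|z\|_D^2.$$

The last inequality uses the assumption on $M$ and $Rm\le n$. Thus (4.2) holds on $Y$, and Step 3 of the proof of Theorem 3.1 applies to $(I-L)Y$.

Since $L$ commutes with translations, it is a Fourier multiplier and maps $Y$ into itself. Injectivity of $I-L$ on $Y$ now gives $(I-L)Y=Y$. This proves (ii). □

**Proof of Theorem 3.4.** Put $v_j=D^*\omega_j$. Then $\|v_j\|_1\le\lambda$, and every $x=D^*z$ satisfies $x=\sum_jx_jv_j$. In particular, $\lambda\ge1$. Set $J=\lceil(k+1)/\varepsilon\rceil\le4k/\varepsilon$.

*Step 1: An envelope on each simple set.* Let $T$ be nonempty and $(k,\varepsilon)$-simple, with associated matrix $B$. We claim that there are numbers $b_i\ge0$, $i\in T$, such that

$$\sum_{i\in T}b_i=2\lambda J,\qquad\sum_{i\in T}(|v_j(i)|-b_i)_+\le2\lambda\varepsilon\quad\text{for all }j. \tag{4.5}$$

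The second sum equals $\max_{S\subset T}\big(\|(v_j)_S\|_1-\sum_{i\in S}b_i\big)$. If the claim fails, the minimax theorem gives a random pair $(j,S)$, with $S\subset T$, such that

$$\mathbb E\|(v_j)_S\|_1-2\lambda J\max_{i\in T}\mathbb P(i\in S)>2\lambda\varepsilon.$$

Take $J$ independent copies $(j_a,S_a)$ and put

$$Y_a=\|(v_{j_a})_{S_a}\|_1-2\sum_{a'\ne a}\|(v_{j_a})_{S_{a'}}\|_1.$$

Independence gives $\mathbb EY_a>2\lambda\varepsilon$. Since $Y_a\le\lambda$, we have $\mathbb P(Y_a>\lambda\varepsilon)>\varepsilon$. Thus, for some outcome, at least $k+1$ indices satisfy $Y_a>\lambda\varepsilon$.

Choose $\alpha\ne0$, supported on these indices, so that $h=\sum_a\alpha_a\omega_{j_a}$ lies in $\ker B$. Apply the triangle inequality on the disjoint sets $S_a\setminus\bigcup_{a'\ne a}S_{a'}$. This gives

$$\|D_T^*h\|_1\ge\sum_a|\alpha_a|Y_a>\lambda\varepsilon\|\alpha\|_1\ge\varepsilon\|h\|_D,$$

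a contradiction. Hence (4.5) holds.

*Step 2: One covariance for all envelopes.* For $1\le i\le n$ and $t>0$, define

$$u_j(i,t)=\operatorname{sign}(v_j(i))\,\mathbf 1_{\{t<|v_j(i)|\}}.$$

The identity $|a+b|-|a-b|=2\operatorname{sign}(ab)\min\{|a|,|b|\}$ shows that $\Lambda$ is the Gram matrix of the $u_j$ in $L^2$. In particular, $\Lambda\succeq0$ and $\Lambda_{jj}\le\lambda$.

For $x=D^*z$ we have $x_i=\int_0^\infty\sum_jx_ju_j(i,t)\,dt$. Split this integral at $b_i$ and sum over $i\in T$. Cauchy–Schwarz on the lower part and (4.5) on the upper part give

$$\|D_T^*z\|_1\le\sqrt{2\lambda J}\,|z|_\Lambda+2\lambda\varepsilon\|z\|_D.$$

The right side does not depend on $T$.

Apply Lemma 4.2 with $\Gamma=2\lambda J\Lambda$, diagonal bound $2\lambda^2J$, and $\delta=\lambda\varepsilon$. Its covariance is a scalar multiple of the one in the theorem. It requires at most $C\varepsilon^{-3}k\log(e+d/k)$ rows, and bounds the first term by $\lambda\varepsilon\|z\|_D$ on $\ker A$. □

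**Proof of Theorem 3.5.**

*Step 1: The frame.* We use the classical symplectic generalized quadrangle. Equip $\mathbb F_p^4$ with a nondegenerate alternating form. Index coordinates by the $n$ points of the projective space. Let $H_{ij}=1$ if $i\perp j$, and $H_{ij}=0$ otherwise.

Each $i^\perp$ is a plane with $p^2+p+1$ points, and two distinct planes share $p+1$ points. Thus

$$H^2=p^2I+(p+1)\mathbf 1\mathbf 1^*,$$

so the eigenvalues of $H$ on $\mathbf 1^\perp$ are $\pm p$.

A projective line $\ell$ is isotropic if $\ell=\ell^\perp$. It has $p+1$ points, and each point lies on $p+1$ isotropic lines. There are therefore $n$ such lines. Two distinct points lie on one exactly when they are orthogonal. A plane either contains a given line or meets it in one point. Consequently,

$$\sum_\ell\mathbf 1_\ell\mathbf 1_\ell^*=pI+H,\qquad H\mathbf 1_\ell=p\mathbf 1_\ell+\mathbf 1, \tag{4.6}$$

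where $\ell$ ranges over the isotropic lines.

Let $X$ be the span of the vectors $\mathbf 1_\ell$, and let $D^*$ be an isometry from $\mathbb R^d$ onto $X$. Then $D$ is a Parseval frame. By (4.6), $X$ is the range of $pI+H$. Since $\operatorname{tr}H=n$, the multiplicity of the eigenvalue $p$ exceeds that of $-p$ by $p^2$. Hence $d>n/2$. The second identity in (4.6) gives

$$x=\frac1p\Big(Hx-\frac{\sum_jx_j}{p+1}\mathbf 1\Big)\qquad(x\in X). \tag{4.7}$$

*Step 2: Known supports.* A set of points shattered by planes is linearly independent. Planes therefore have VC dimension at most $4$.

Let $|T|\le s\le3p$. By Section 2.2, the indices $j$ can be partitioned into at most $C\varepsilon^{-4}$ classes so that, within each class, $T\cap j^\perp$ differs from a fixed set in at most $\varepsilon p$ points. Measure the sum of the coordinates of $x=D^*z$ over each class. If all these sums vanish, the fixed sets and the constant term contribute nothing to (4.7) on $T$. Hence $\|x_T\|_1\le\varepsilon\|x\|_1$. This proves (i).

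*Step 3: Entropy.* Let $x\in X$ with $\|x\|_1=1$. As in Lemma 4.3, let $v$ be an average of $J$ independent signed coordinate vectors with mean $x$. Apply the VC bound separately to the two signs, and use the variance bound for the coordinate sum. This gives

$$\mathbb E\Big(\|H(x-v)\|_\infty+\Big|\sum_j(x_j-v_j)\Big|\Big)\le C/\sqrt J.$$

For some $v$, substituting $v$ in the right side of (4.7) therefore approximates $x$ within $C/(p\sqrt J)$ in each coordinate. There are at most $(2n)^J$ choices of $v$. Since $s\le3p$, taking $J$ of order $\varepsilon^{-2}$ proves (ii).

*Step 4: Unknown supports.* For ordered pairs of isotropic lines, define $z_{\ell,\ell'}$ by

$$D^*z_{\ell,\ell'}=\frac{\mathbf 1_\ell-\mathbf 1_{\ell'}}{2n\sqrt p}.$$

Let $\|f\|_\infty\le1$, and let $f_0$ be $f$ minus its mean. By (4.6),

$$\sum_{\ell,\ell'}\langle f,\mathbf 1_\ell-\mathbf 1_{\ell'}\rangle^2=2n\,f_0^*(pI+H)f_0\le4n^2p.$$

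Thus the family satisfies (4.3). For $\ell\ne\ell'$, the vector $D^*z_{\ell,\ell'}$ is $s$-sparse and has $\ell^1$ norm at least $\sqrt p/n$. Therefore

$$\kappa(D,s,\rho)\ge(1-\rho)^2p\,\frac{n-1}{n}.$$

Corollary 3.2, together with $n\ge15$ and $p\ge s/3$, proves (iii). □
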